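# Reachable velocity tails and non-fading memory in a uniformly heated granular gas

Claude

*Autonomous unpublished manuscript*

## Abstract

In the first Sonine approximation, a uniformly heated granular gas retains two numbers from its preparation: its temperature and its excess kurtosis. We ask how much the full velocity distribution retains. We consider the homogeneous Boltzmann–Fokker–Planck equation for three-dimensional hard spheres with restitution coefficient $0<\alpha<1$. The gas starts from a steady state, and the thermostat intensity is any step function between two fixed positive bounds. We determine the angle-averaged high-velocity tail of every reachable state, up to a factor that is bounded uniformly in speed, time and protocol. Its exponent is the Legendre transform of the triple integral of the heating history. As a consequence, one exact snapshot gives a weighted average of the intensity over any past window of width $h$ and age at least $h$, with an error $O(h^{-3})$ that does not grow with the age. Below a large speed $V$, the reachable tails carry of order $\sqrt V$ bits at a fixed, coarse relative resolution. Finally, we find the largest Mpemba reversal of a high exponential moment, up to a bounded factor. Two-bang protocols attain it, whereas one-bang protocols from a common steady state give only a bounded reversal.

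## 1. Introduction

A system has memory when its relaxation depends on how it was prepared. The Mpemba effect [1] is a well-known example. In granular gases, both this effect [2] and the Kovacs effect [3] are explained by a single internal variable, the excess kurtosis $a_2$ of the velocity distribution function (VDF).

Attention has recently turned to the preparation stage [4,5]. Ríos-Monje, Patrón-Castro, Plata, Sánchez-Rey and Prados [4] asked which states a time-dependent stochastic thermostat can produce. In the first Sonine approximation, they found that $a_2$ is confined between zero and its free-cooling value, and that a single bang of the control extremises it. Their reachable set is two-dimensional by construction.

There is good evidence that a few variables describe the bulk of the VDF, which quickly forgets its initial condition [6]. Some information on the past can still be extracted: Brilliantov and Pöschel proposed dating a cooling viscoelastic gas from a record of $a_2(t)$ [7]. This suggests a question about the untruncated equation. *How large is its reachable set, and how much of the protocol can be read from the state that it produces?*

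The natural place to look is the high-velocity tail. For constant driving, van Noije and Ernst predicted the steady tail $\exp(-A|v|^{3/2})$ [8], and Ernst, Trizac and Barrat formally derived subleading corrections [9]. The closest rigorous results known to us also concern constant driving. Gamba, Panferov and Villani proved lower bounds of this form, with a time-dependent prefactor for non-steady solutions [10]. Bobylev, Gamba and Panferov proved that steady tails have order $3/2$ in an integral sense, and left the time evolution of tails for separate study [11]. For free cooling, the slow relaxation of the tail was analysed by dropping the gain term [12].

In this work we obtain matching upper and lower bounds on the tail for every step protocol between two positive bounds, uniformly in time. The key ingredient is the cumulant generating function, whose first two coefficients give the Sonine variables. Collisions translate this function along its argument at constant speed, while the thermostat adds to it. Different times in the past are therefore stored at different values of the argument. We prove that the rest of the nonlinear collision operator contributes only an explicit logarithm, independent of the protocol, and a bounded error.

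Section 2 introduces the model. Section 3 describes the reachable tails, recovers the protocol from them, and measures the size of the reachable set. Section 4 solves the corresponding optimal preparation problem for the Mpemba effect, and Section 5 discusses the scope of the results. The estimates are proved in Appendices A–D.

## 2. The Model

We consider hard spheres in three dimensions, with restitution coefficient $0<\alpha<1$. The VDF $f(v,t)$ is a probability density with zero mean. We write $\langle\cdot\rangle$ for averages over $f$, and $\langle\!\langle\cdot\rangle\!\rangle$ for averages over two independent velocities $v,w$. With a suitable unit of length,

$$
\partial_t f=\chi(t)\nabla_v^2 f+Q^+-\nu f,\qquad \nu(v,t)=\int|v-w|f(w,t)\,dw. \tag{1}
$$

The intensity $\chi$ is proportional to that of Ref. [4]. The gain term is defined by

$$
\int Q^+\psi\,dv=\Big\langle\!\!\Big\langle |u|\int_{S^2}\psi\big(m+b|u|\sigma\big)\frac{d\sigma}{4\pi}\Big\rangle\!\!\Big\rangle,\qquad u=v-w,\quad m=v-bu. \tag{2}
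$$

The restitution coefficient enters through

$$
b=\frac{1+\alpha}{4},\qquad \theta=\frac{b}{1-b}<1,\qquad \gamma=\frac1{2b(1-b)}=\frac{8}{(1+\alpha)(3-\alpha)}.
$$

Fix $0<\chi_{\min}<\chi_{\max}<\infty$, and put $\Delta\chi=\chi_{\max}-\chi_{\min}$. A *protocol* is a step function $\chi:\mathbb R\to[\chi_{\min},\chi_{\max}]$ with finitely many jumps. Before the first jump, the gas is in any steady state with finite moments of all orders. A state is *reachable* if it equals $f(\cdot,t)$ for some protocol and some $t$.

For constant $\chi>0$, such steady states exist. Moreover, Eq. (1) has a unique global solution for non-negative data in $L^2$ with finite mass and third moment. The steady states, and these solutions at positive times, are smooth and decay faster than any power [10]. Applying this between consecutive jumps defines $f$ for every protocol.

We study the average $\bar f(r,t)$ of $f$ over the sphere $|v|=r$, and the function

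$$
\Lambda(p,t)=\ln\Big\langle\frac{\sinh p|v|}{p|v|}\Big\rangle,\qquad p\ge0 .
$$

Isotropy is not assumed. When it holds, $\Lambda$ is the cumulant generating function of one velocity component,

$$
\Lambda=\ln\langle e^{pv_x}\rangle=\tfrac12Tp^2+\tfrac18a_2T^2p^4+\cdots,
$$

where $T$ is the temperature for unit mass.

Throughout, the positive constants $c,C,r_0,\dots$ and those implied by $O(\cdot)$ depend only on $\alpha$, $\chi_{\min}$ and $\chi_{\max}$. In particular, they do not depend on time, on the duration of the protocol, or on its number of jumps. We write $X\asymp X'$ for $cX'\le X\le CX'$.

## 3. Reachable tails and memory of the protocol

### 3.1. Transport of the generating function

Let $\varphi_p(r)=\sinh(pr)/r$ and $Y(p,t)=\langle\varphi_p(|v|)\rangle=pe^{\Lambda}$. Appendix A shows that $Y$ is finite for all $p$.

The function $\varphi_p(|v|)$ satisfies $\nabla^2\varphi_p=p^2\varphi_p$. Its average over a sphere of radius $\rho$ is thus its value at the centre multiplied by $\sinh(p\rho)/(p\rho)$. Testing Eq. (1) against it gives the exact equation

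$$
(\partial_t+\partial_p)Y=\chi p^2Y+G-\langle\varepsilon\varphi_p\rangle+\langle e^{-p|v|}\rangle, \tag{3}
$$

where $\varepsilon=\nu-|v|$ and

$$
G=\int Q^+\varphi_p\,dv=\frac{\langle\!\langle\mathcal K\rangle\!\rangle}{p},\qquad \mathcal K=\frac1b\,\varphi_p(|m|)\sinh(bp|u|). \tag{4}
$$

Since the mean velocity vanishes, the Jensen, triangle and Cauchy–Schwarz inequalities give

$$
0\le\varepsilon\le\min\Big\{\langle|w|\rangle,\ \frac{\langle|w|^2\rangle}{2|v|}\Big\}. \tag{5}
$$

The first term on the right of Eq. (3) leads us to define

$$
H(p,t)=\int_0^p\chi(t-\tau)(p-\tau)^2\,d\tau,\qquad S(r,t)=\max_{p\ge0}\,[\,pr-H(p,t)\,]. \tag{6}
$$

Both are explicit functionals of the protocol. We have

$$
(\partial_t+\partial_p)H=\chi(t)p^2,\qquad \partial_p^3H=2\chi(t-p),\qquad \chi_{\min}p^2\le\partial_pH\le\chi_{\max}p^2. \tag{7}
$$

Also, $H/p^2=\int_0^p\chi(t-\tau)(1-\tau/p)^2d\tau$ is non-decreasing in $p$.

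### 3.2. The reachable tails

Our main result is that $H$ and $S$ describe the solution of the nonlinear equation up to bounded factors.

**Theorem 1.** *For every protocol and every time $t$,*

$$
\Lambda(p,t)=H(p,t)+(\gamma-1)\ln p+O(1),\qquad p\ge1, \tag{8}
$$

$$
\bar f(r,t)\asymp r^{\gamma/2-5/4}\,e^{-S(r,t)},\qquad r\ge r_0. \tag{9}
$$

The proof has three steps. Appendix B establishes the rough bounds

$$
H-Cp\le\Lambda\le H+Cp^2,\qquad p\ge0. \tag{10}
$$

Appendix C uses them to show that $G/Y=\gamma/p+O(p^{-3/2})$. The remainder is integrable along the characteristics of Eq. (3), which is why errors do not accumulate in time. This gives Eq. (8). Appendix D then deduces Eq. (9).

Theorem 1 characterises the reachable tails in both directions. Every reachable tail has the form (9). Conversely, suppose that $H(0)=H'(0)=H''(0)=0$ and that $H'''/2$ is a step function with values in $[\chi_{\min},\chi_{\max}]$. The corresponding tail is produced by the protocol $\chi(t-\tau)=H'''(\tau)/2$.

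As a check, constant driving gives $S=\frac23r^{3/2}/\sqrt\chi$, the exponent predicted in Ref. [8].

### 3.3. Reading the protocol from one snapshot

By Eq. (7), $\partial_p^3H/2$ is the protocol played backwards. We cannot differentiate the error in Eq. (8), but we can take finite differences.

**Corollary 2.** *For all $p\ge h\ge1$, with $\Lambda$ evaluated at time $t$,*

$$
\begin{aligned}
&\frac{\Lambda(p+3h)-3\Lambda(p+2h)+3\Lambda(p+h)-\Lambda(p)}{2h^3}\\
&\qquad=\int_{[0,1]^3}\chi\big(t-p-h(x_1+x_2+x_3)\big)\,d^3x+O(h^{-3}).
\end{aligned} \tag{11}
$$

*Proof.* The third difference of $H$ is exactly $2h^3$ times the integral. That of $\ln p$ lies between $0$ and $2h^3/p^3\le2$, and that of the error in Eq. (8) is bounded. ∎

The integral averages the protocol over the window $[t-p-3h,\,t-p]$. The error bound is independent of the age $p$ of this window, and of everything the thermostat has done since. In this sense the memory does not fade. The reconstruction does not require knowledge of $\alpha$.

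### 3.4. Size of the reachable set

We compare two reachable states up to a speed $V\ge r_0$ by

$$
d_V(f_A,f_B)=\sup_{r_0\le r\le V}\Big|\ln\frac{\bar f_A(r)}{\bar f_B(r)}\Big|.
$$

Let $\mathcal N(V,\ell)$ be the largest number of reachable states whose mutual distances all exceed $\ell$.

**Corollary 3.** *With $P_-=\sqrt{V/\chi_{\max}}$ and $P_+=\sqrt{V/\chi_{\min}}$,*

$$
\sup_{p\le P_-}|H_A-H_B|-C\le d_V(f_A,f_B)\le\sup_{p\le P_+}|H_A-H_B|+C. \tag{12}
$$

*Moreover, there are $\ell_0,c_0>0$ such that*

$$
\ln\mathcal N(V,\ell)\asymp V^{1/2}\ell^{-1/3}\qquad\text{for }\ \ell_0\le\ell\le c_0V^{3/2}. \tag{13}
$$

*Proof.* Since $S$ is bounded on $[0,r_0]$, Eq. (9) gives $d_V=\sup_{r\le V}|S_A-S_B|+O(1)$. For $r\le V$, the maximisers in Eq. (6) lie in $[0,P_+]$, which gives the upper bound in Eq. (12). Conversely, $H(p)=\max_r[pr-S(r)]$, and for $p\le P_-$ the maximiser $r=\partial_pH$ lies in $[0,V]$. This gives the lower bound.

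On an interval $[0,P]$, write

$$
H(p)=\tfrac16(\chi_{\min}+\chi_{\max})p^3+\Delta\chi\,P^3\psi(p/P).
$$

As the protocol varies, $\psi$ runs over a uniformly dense subset of the class

$$
\{\psi:\ \psi(0)=\psi'(0)=\psi''(0)=0,\ \ |\psi'''|\le1\text{ on }[0,1]\}.
$$

By the Kolmogorov–Tikhomirov theorem [13], for small $\epsilon$ the largest $\epsilon$-separated subset of this class, in the uniform norm, has log-cardinality $\asymp\epsilon^{-1/3}$. Apply this with $P=P_\pm$ and $\epsilon=(\ell\mp C)/(\Delta\chi P_\pm^3)$, and use Eq. (12). ∎

At fixed resolution $\ell\ge\ell_0$, specifying a reachable tail up to speed $V$ therefore takes of order $\sqrt V$ bits.

### 3.5. The ideal lower bound: $\chi_{\min}\to0$

The constant in Eq. (10) does not depend on $\chi_{\min}$, so the leading-order description survives when the thermostat may be arbitrarily weak. Indeed, locally uniformly in $p$,

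$$
L^{-3}\Lambda(Lp,t)=\int_0^p\chi(t-L\tau)(p-\tau)^2d\tau+O(L^{-1}),\qquad L\to\infty.
$$

Positive step functions bounded by $\chi_{\max}$ are weak-* dense in the weak-* compact set $\{0\le\chi\le\chi_{\max}\}$. Hence, if the protocol may vary with $L$, the possible limits are exactly the functions $\Phi$ with

$$
\Phi(0)=\Phi'(0)=\Phi''(0)=0,\qquad 0\le\Phi'''\le2\chi_{\max}.
$$

For the tail, this inequality plays the role of the constraint on $a_2$ found in Ref. [4].

## 4. Optimal preparation of the Mpemba effect in the tail

Two samples $A$ and $B$ are aged with different protocols for $t<0$, and share a constant intensity for $t>0$. We monitor the exponential moment $e^{\Lambda(p,t)}$, which for large $p$ measures the population of fast particles. A Mpemba reversal occurs if $A$ starts above $B$ and later falls below it. The largest possible reversal is

$$
\mathcal M(p)=\sup\big\{\Lambda_B(p,t)-\Lambda_A(p,t):\ t\ge0,\ \ \Lambda_A(p,0)\ge\Lambda_B(p,0)\big\},
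$$

where the supremum also runs over both aging protocols.

**Theorem 4.** *For $p\ge1$,*

$$
\mathcal M(p)=\mu\,\Delta\chi\,p^3+O(1),\qquad \mu=\tfrac13(2+\sqrt2)^2(1-2^{-1/3})^3\simeq0.0341. \tag{14}
$$

*For large $p$, this value is attained up to $O(1)$ by two-bang protocols that leave a common steady state at time $-p$:*

$$
(\chi_A,\chi_B)=\begin{cases}(\chi_{\max},\chi_{\min}),&-p<t<-\tau_1,\\ (\chi_{\min},\chi_{\max}),&-\tau_1<t<0,\end{cases} \tag{15}
$$

*for a suitable $\tau_1=(1-2^{-1/3})p+O(p^{-2})$. If instead $\chi_A-\chi_B$ does not change sign on $(-p,0)$, the reversal is at most $C$. This includes all pairs of one-bang protocols from a common steady state.*

*Proof.* Put $y(\tau)=\chi_A(-\tau)-\chi_B(-\tau)$ and

$$
D(q)=\int_0^\infty y(\tau)(q-\tau)_+^2\,d\tau.
$$

Equation (8) gives

$$
\Lambda_A(p,t)-\Lambda_B(p,t)=D(p-t)+O(1),\qquad t\ge0. \tag{16}
$$

The initial ordering thus requires $D(p)\ge-C$, and it is guaranteed by $D(p)\ge C$. For bounded $p$ we have $0\le\mathcal M\le C$, so we may assume that $p$ is large.

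We use a Neyman–Pearson exchange argument. The pair (15) has $y_*=-\Delta\chi$ on $(0,\tau_1)$ and $y_*=\Delta\chi$ on $(\tau_1,p)$, so that

$$
D_*(q)=\tfrac13\Delta\chi\,\big[2(q-\tau_1)_+^3-q^3\big],\qquad 0\le q\le p.
$$

Given any $y$, choose $\tau_1\in[0,p]$ with $D_*(p)=D(p)$. This is possible because $|D(p)|\le\Delta\chi\,p^3/3$, and $D(p)\ge-C$ forces $\tau_1<p$.

For $0\le q\le p$, the ratio $\omega(\tau)=(q-\tau)_+^2/(p-\tau)^2$ is non-increasing. Since $y-y_*$ is non-negative before $\tau_1$ and non-positive after it,

$$
D(q)-D_*(q)=\int_0^p(y-y_*)(p-\tau)^2\,[\omega(\tau)-\omega(\tau_1)]\,d\tau\ge0.
$$

The expression for $D_*$ has its minimum over $q\ge0$ at $q=(2+\sqrt2)\tau_1$, where it equals $-\frac13\Delta\chi(2+\sqrt2)^2\tau_1^3$. The condition $D_*(p)\ge-C$ implies $\tau_1\le(1-2^{-1/3})p+Cp^{-2}$. This proves the upper bound in Eq. (14).

For the lower bound, take $\tau_1=(1-2^{-1/3})p-C'p^{-2}$, with $C'$ so large that $D_*(p)\ge C$. Then evaluate Eq. (16) at $t=p-(2+\sqrt2)\tau_1\simeq0.296\,p$.

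Finally, if $y\ge0$ then $D\ge0$, and if $y\le0$ then $D(q)\ge D(p)\ge-C$ for $q\le p$. In both cases Eq. (16) bounds the reversal by a constant. ∎

## 5. Discussion

The rapid loss of memory in the bulk of the VDF coexists with a permanent record in its tail. The intensity applied a long time $\tau$ ago is stored at speeds $r=\partial_pH(\tau,t)\asymp\tau^2$. Later driving moves this record outwards without erasing it. The interpretation is simple: a particle found at such a speed has been accelerated by the noise for a time $\tau$, suffering only grazing collisions.

These results complement those of Ref. [4]. They concern high velocities, and they neither confirm nor contradict the bounds on $a_2$ obtained there. Likewise, Theorem 4 concerns exponential moments and not the temperature. It shows that the optimality of a single bang depends on the quantity being optimised.

Several limitations should be noted. We recover local averages of the protocol, and do not claim that a snapshot determines it exactly. The constants in Theorem 1 are not explicit, and we claim no uniformity as $\alpha\to1$ or $\chi_{\min}\to0$. Furthermore, a sample of $N$ velocities only probes speeds with $S\lesssim\ln N$. The depth of memory visible in a simulation should therefore grow only as $(\ln N)^{1/3}$.

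It would be interesting to know whether the bounded remainder in Eq. (8) encodes the details of the protocol on the scale of a single collision time. Another open question is the extension to hard discs, for which the simple formula (4) is not available.

## Appendix A. Uniform moment bounds

Here we prove that, for some $\beta>0$ and all times,

$$
\langle e^{\beta|v|^{3/2}}\rangle\le2,\qquad \int\frac{Q^+}{|v|}\,dv\le\frac1b,\qquad \langle|v|^{-1}\rangle\le C. \tag{A.1}
$$

The constant $\beta$ does not depend on $\chi_{\min}$. The first bound is a time-dependent version of the argument of Ref. [11].

Let $M_j=\langle|v|^j\rangle$. The energy balance [10, Eq. (2.1)] gives $\dot M_2\le6\chi-cM_3$, with $c=c(\alpha)$. For $j\ge3$, Corollary 3 and Lemma 3 of Ref. [11] give

$$
\dot M_j\le-(1-\kappa_j)M_{j+1}+\kappa_j\Sigma_j+\chi j(j+1)M_{j-2}, \tag{A.2}
$$

where $\kappa_j=\kappa_j(\alpha)<\min\{1,8/(j+2)\}$ and

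$$
\Sigma_j=\sum_{k=1}^{\lfloor(j+2)/4\rfloor}\binom{j/2}{k}\big(M_{2k+1}M_{j-2k}+M_{2k}M_{j-2k+1}\big).
$$

We use the following barrier principle. If $M_j\ge B$ implies $\dot M_j<0$, then $M_j\le B$ at all times. Indeed, the bound holds in the initial steady state, where $\dot M_j=0$, and it cannot be crossed later.

Hölder's inequality gives $M_{j+1}\ge M_j^{1+1/j}$ and $\Sigma_j\le C_jM_1M_j$. The barrier principle therefore bounds first $M_2$, and then each fixed $M_j$.

We next show by induction that $M_j\le A^j(j!)^{2/3}$. Fix $j_0\ge14$ with $4j_0^{-1/6}\le1/10$. Choose $A$ so that the claim holds for $j<j_0$ and $A^3\ge20\chi_{\max}$. Let $j\ge j_0$, assume the claim below $j$, and set $W=A^{j+1}((j+1)!)^{2/3}$.

All the moments in $\Sigma_j$ have order less than $j$. For the values of $k$ in the sum, $\binom j{2k}\ge j$ and

$$
\binom{j/2}{k}^2\le\binom j{2k}\le\min\Big\{\binom{j+1}{2k},\binom{j+1}{2k+1}\Big\}.
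$$

Each summand is thus at most $2W\binom j{2k}^{-1/6}\le2Wj^{-1/6}$, and so $\kappa_j\Sigma_j\le4j^{-1/6}W\le W/10$. The last term in Eq. (A.2) is at most $2\chi_{\max}A^{-3}W\le W/10$.

If $M_j\ge A^j(j!)^{2/3}$, the inequality $(j!)^{1/j}\ge(j+1)/e$ gives $M_{j+1}\ge e^{-2/3}W\ge W/2$. As $\kappa_j\le1/2$, we obtain $\dot M_j\le-W/20$, which completes the induction.

It follows that $\langle|v|^{3n/2}\rangle\le M_{3n}^{1/2}\le(3A^{3/2})^n n!$. This proves the first bound in Eq. (A.1), with $\beta=1/(6A^{3/2})$. It also justifies Eq. (3), by summation of the equations for the even moments.

The second bound follows from Newton's shell theorem, according to which the average of $|m+b|u|\sigma|^{-1}$ over $\sigma$ is $1/\max\{|m|,b|u|\}$.

For the third, apply Duhamel's formula to Eq. (1) on $[t-1,t]$ and discard the loss term. The convolution of $|v|^{-1}$ with an isotropic Gaussian of variance $s$ is at most $\min\{|v|^{-1},Cs^{-1/2}\}$. Hence $\langle|v|^{-1}\rangle\le C\chi_{\min}^{-1/2}+1/b$.

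## Appendix B. Rough bounds on the generating function

This appendix proves Eq. (10). None of its constants depends on $\chi_{\min}$.

**Collision geometry.** Define $R\ge0$ by

$$
R^2=|v|^2+\theta|w|^2=\frac{|m|^2}{1-b}+b|u|^2.
$$

The triangle and Cauchy–Schwarz inequalities give

$$
|v|\le|m|+b|u|\le R,\qquad b|u|\le\sqrt b\,R. \tag{B.1}
$$

Let $\tilde m=\max\{|m|,(1-\sqrt b)R\}$, so that $\tilde m+b|u|\le R$. Since $\varphi_p$ is increasing and $2\sinh x\sinh y\le\sinh(x+y)$ for $x,y\ge0$,

$$
\mathcal K\le\frac{\sinh(p\tilde m)\sinh(bp|u|)}{b\tilde m}\le\frac{\varphi_p(R)}{2b(1-\sqrt b)}. \tag{B.2}
$$

**A bound on the gain term.** We claim that, at any fixed time and for any $\lambda>0$,

$$
\Lambda(q)\le\lambda q^2\ \text{ for all }q\in[0,p]\quad\Longrightarrow\quad G(p)\le C_1e^{\lambda p^2}, \tag{B.3}
$$

where $C_1$ depends only on $\alpha$.

Averaging $e^{p\sigma\cdot(r,y,0)}$ over $\sigma\in S^2$ gives the classical identity

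$$
\varphi_p\big(\sqrt{r^2+y^2}\big)=\int_0^p\cosh(rs)\,I_0\big(y\sqrt{p^2-s^2}\big)\,ds,
$$

where $I_0$ is the modified Bessel function. Put $J(q)=\langle I_0(\sqrt\theta\,q|w|)\rangle$, an increasing function with $J(0)=1$. Averaging the identity and integrating by parts, we get

$$
\langle\!\langle\varphi_p(R)\rangle\!\rangle=Y(p)+\int_0^pY\big(\sqrt{p^2-q^2}\big)J'(q)\,dq
\le pe^{\lambda p^2}\Big[1+\int_0^pe^{-\lambda q^2}J'(q)\,dq\Big].
$$

Because $\theta<1$, we have $I_0(\sqrt\theta x)\le e^{\sqrt\theta x}\le C\sinh(\theta^{1/4}x)/(\theta^{1/4}x)$. Thus $J(q)\le Ce^{\sqrt\theta\lambda q^2}$ for $q\le p$. The square bracket equals

$$
e^{-\lambda p^2}J(p)+\int_0^p2\lambda q\,e^{-\lambda q^2}J(q)\,dq\le C+\frac{C}{1-\sqrt\theta}.
$$

Together with Eqs. (4) and (B.2), this proves Eq. (B.3).

**Upper bound.** For $p\le1$, the power series gives $e^{\Lambda(p)}\le1+p^2(e^{\Lambda(1)}-1)$. By Eq. (A.1), $\Lambda\le K_0p^2$ there, for some constant $K_0$. Choose $K\ge\max\{K_0+\ln4,\,2C_1\}$.

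Suppose that $\Lambda\le H+Kp^2$ for all times and all $p\le P$. This is true for $P=1$. Since $H/p^2$ is non-decreasing, Eq. (B.3) applies with $\lambda=K+H(p,t)/p^2$, and gives $G\le C_1e^{H+Kp^2}$ for $p\le P$.

Using $\varepsilon\ge0$ and $\langle e^{-p|v|}\rangle\le1\le e^\Lambda$ in Eq. (3), we find

$$
(\partial_t+\partial_p)e^{\Lambda-H}\le\frac Gp\,e^{-H}\le\frac{C_1}{p}e^{Kp^2}.
$$

Integration along the characteristic from $(1,t-p+1)$ to $(p,t)$ yields

$$
e^{\Lambda-H}\le e^{K_0}+\frac{C_1}{2K}e^{Kp^2}\le\tfrac12e^{Kp^2},\qquad1\le p\le P.
$$

By Eq. (A.1), $\Lambda-H$ is locally Lipschitz in $p$, uniformly in time. The assumed bound therefore extends beyond $P$. The set of admissible $P$ is also closed, so the bound holds for all $p$.

**Lower bound.** Equations (3), (5) and (A.1) give $(\partial_t+\partial_p)(\ln Y-H)\ge-C$. Integrating from $p=1$, where $Y\ge1$, we obtain $\Lambda\ge H-Cp$ for $p\ge1$. For $p\le1$, the same bound follows from $\Lambda\ge0$.

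**Exponential moments.** By convexity of $Y$, we have $\langle e^{q|v|}\rangle\le2\,\partial_pY(q)\le2Y(q+1)$. Equations (7) and (10) then imply

$$
\langle e^{q|v|}\rangle\le\exp\big[H(q,t)+C(1+q^2)\big],\qquad q\ge0. \tag{B.4}
$$

## Appendix C. Asymptotics of the gain term

Here we prove Eq. (8). Set $\delta=\chi_{\min}/12$ and $\eta=\min\{\delta,\beta^2\delta^2\}$, and let $p\ge p_0$ with $p_0$ large. By Eq. (10),

$$
Y\ge e^{H-Cp}\ge e^{4\delta p^3-Cp}. \tag{C.1}
$$

We first show that only collisions between one fast and one slow particle matter. With $\Omega=\{|v|\ge\delta p^2,\ |w|\le p^{1/4}\}$, the claim is

$$
\langle\!\langle\varphi_p(R)\,\mathbf 1_{\Omega^c}\rangle\!\rangle\le Ce^{-cp^{3/8}}\,Y. \tag{C.2}
$$

We use the elementary bounds $\varphi_p(R)\le pe^{pR}$ and $\varphi_p(R)\le\varphi_p(|v|)e^{p(R-|v|)}$. The complement of $\Omega$ consists of three regions.

1. **$|v|<\delta p^2$ and $|w|\le\eta p^2$.** Here $\varphi_p(R)\le pe^{2\delta p^3}$, which is at most $e^{-cp^3}Y$ by Eq. (C.1).

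2. **$|v|\ge\delta p^2$ and $p^{1/4}<|w|\le\eta p^2$.** Here
$$
p(R-|v|)\le\frac{|w|^2}{2\delta p}\le\frac\beta2|w|^{3/2}.
$$
By Eq. (A.1), this region contributes at most $2Ye^{-\beta p^{3/8}/2}$.

3. **$|w|>\eta p^2$.** Let $R_1^2=|v|^2+|w|^2$, $n=\lceil p\rceil$ and $\vartheta_k=k\pi/(2n)$. Since $(p+1)\cos(\pi/4n)\ge p$,
$$
e^{pR_1}\le\sum_{k=0}^n\exp\big[(p+1)(|v|\cos\vartheta_k+|w|\sin\vartheta_k)\big].
$$
The monotonicity of $H/p^2$ gives $H(q\cos\vartheta)+H(q\sin\vartheta)\le H(q)$. Hence Eq. (B.4) implies $\langle\!\langle e^{pR_1}\rangle\!\rangle\le e^{H(p)+Cp^2}$.

   Where $R_1>Np^2$, we have $e^{pR}\le e^{2p(|v|+|w|)-Np^3}$. By Eq. (B.4), the average of this bound is at most $1$ if the constant $N$ is large enough.

   Where $R_1\le Np^2$, inelasticity gives
$$
p(R_1-R)\ge\frac{p(1-\theta)|w|^2}{2R_1}\ge\frac{(1-\theta)\eta^2}{2N}\,p^3.
$$
   The whole region thus contributes at most $p\,(1+e^{H+Cp^2-cp^3})\le e^{-c'p^3}Y$.

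This proves Eq. (C.2).

On $\Omega$, both $p|m|$ and $bp|u|$ exceed $cp^3$, and $|m|=(1-b)|v|\,[1+O(p^{-7/4})]$. Moreover, Eq. (B.1) gives

$$
0\le p\big(|m|+b|u|-|v|\big)\le\frac{|w|^2}{2\delta p}\le Cp^{-1/2}.
$$

Therefore, on $\Omega$,

$$
\mathcal K=\frac{e^{p|v|}}{4b(1-b)|v|}\big[1+O(p^{-1/2})\big]=\gamma\,\varphi_p(|v|)\big[1+O(p^{-1/2})\big].
$$

Outside $\Omega$, both $\mathcal K$ and $\varphi_p(|v|)$ are at most $C\varphi_p(R)$. Equation (C.2) now gives

$$
G/Y=\gamma/p+O(p^{-3/2}). \tag{C.3}
$$

The remaining terms of Eq. (3) are smaller. Splitting at $|v|=\delta p^2$ and using Eqs. (5) and (C.1),

$$
\langle\varepsilon\varphi_p\rangle+\langle e^{-p|v|}\rangle\le Cp^{-2}Y+Cpe^{\delta p^3}\le C'p^{-2}Y.
$$

We conclude that

$$
(\partial_t+\partial_p)\big(\ln Y-H-\gamma\ln p\big)=O(p^{-3/2}),\qquad p\ge p_0.
$$

The quantity in parentheses is bounded for $1\le p\le p_0$, uniformly in time, by Eq. (10). Integration along characteristics proves Eq. (8).

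## Appendix D. Pointwise bounds on the tail

Here we deduce Eq. (9). We combine Cramér's exponential tilting with an accelerated frame that removes the linear loss rate. The latter is the diffusive analogue of the Avron–Herbst transformation [14].

Let $g=4\pi r\bar f$ and $g^+=4\pi r\,\overline{Q^+}$. Averaging Eq. (1) over angles gives

$$
\partial_tg=\chi\,\partial_r^2g-(r+\bar\varepsilon)g+g^+,\qquad g(0,t)=0,
$$

where $\bar\varepsilon$ is the $f$-weighted angular average of $\varepsilon$, so that $0\le\bar\varepsilon\le C/r$. Writing $e^{qr}=2\sinh(qr)+e^{-qr}$ and using Eqs. (8), (A.1) and (C.3), we obtain for $q\ge p_0$

$$
\int_0^\infty g\,e^{qr}dr\asymp q^\gamma e^{H(q,t)},\qquad \int_0^\infty g^+e^{qr}dr\le Cq^{\gamma-1}e^{H(q,t)}. \tag{D.1}
$$

Fix $t$ and a large $r$, and define $p$ by $r=\partial_pH(p,t)$. Then $p\asymp\sqrt r$ and $S(r,t)=pr-H(p,t)$. For $s\in[s_1,t]$, with $s_1=t-p/2$, put

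$$
q(s)=p-t+s,\qquad \rho(s)=\partial_pH(q(s),s),
$$

$$
k(x,s)=g(\rho+x,s)\,e^{q(\rho+x)-H(q,s)},\qquad x\ge-\rho(s).
$$

Define $k^+$ from $g^+$ in the same way. Since $\dot\rho=2\chi q$ and $\frac d{ds}H(q,s)=\chi q^2$, direct differentiation gives

$$
\partial_sk=\chi\,\partial_x^2k-\bar\varepsilon k+k^+. \tag{D.2}
$$

By Eq. (D.1), throughout $[s_1,t]$,

$$
\int k\,dx\asymp p^\gamma,\qquad\int k^+dx\le Cp^{\gamma-1}.
$$

**Upper bound.** The function $k$ is non-negative and vanishes at $x=-\rho(s)$. Extended by zero, it is an integrable subsolution of the heat equation on the line with source $k^+$. The heat kernel from time $s$ to time $t$ is at most $C(t-s)^{-1/2}$, so

$$
k(0,t)\le Cp^{\gamma-1/2}+Cp^{\gamma-1}\int_{s_1}^t\frac{ds}{\sqrt{t-s}}\le C'p^{\gamma-1/2}.
$$

**Lower bound.** Apply Eq. (D.1) at time $s_1$, with $q=p/2\pm p^{-1/2}$. Taylor's formula and the bound $\partial_p^2H\le2\chi_{\max}p$ give

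$$
\int k(x,s_1)\,e^{\pm x/\sqrt p}\,dx\le Cp^\gamma.
$$

By Chebyshev's inequality, there is a constant $L$ such that $k(\cdot,s_1)$ has mass at least $cp^\gamma$ in $|x|\le L\sqrt p$.

On the interval $|x|\le2L\sqrt p$ we have $\rho+x\ge cp^2$ for large $p$, and hence $\bar\varepsilon\le Cp^{-2}$. By Eq. (D.2), $e^{C(s-s_1)/p^2}k$ is a non-negative supersolution of the heat equation there. It dominates the solution with the same initial values and zero boundary values.

The diffusive time $\int_{s_1}^t\chi\,ds$ lies between $\chi_{\min}p/2$ and $\chi_{\max}p/2$. Rescale $x$ by $\sqrt p$ and use the positivity and continuity of the Dirichlet heat kernel. This shows that the kernel from any point of $|x|\le L\sqrt p$ to the origin is at least $c/\sqrt p$. Thus $k(0,t)\ge cp^{\gamma-1/2}$.

Combining the two bounds,

$$
4\pi r\,\bar f(r,t)\,e^{S(r,t)}=k(0,t)\asymp p^{\gamma-1/2}\asymp r^{\gamma/2-1/4},
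$$

which is Eq. (9). This completes the proof of Theorem 1.

## References

[1] E. B. Mpemba, D. G. Osborne, Cool?, Phys. Educ. 4 (1969) 172.

[2] A. Lasanta, F. Vega Reyes, A. Prados, A. Santos, When the hotter cools more quickly: Mpemba effect in granular fluids, Phys. Rev. Lett. 119 (2017) 148001.

[3] A. Prados, E. Trizac, Kovacs-like memory effect in driven granular gases, Phys. Rev. Lett. 112 (2014) 198001.

[4] C. Ríos-Monje, A. Patrón-Castro, C. A. Plata, B. Sánchez-Rey, A. Prados, Optimal preparation and reachable-state constraints in the Mpemba effect, arXiv:2607.12955.

[5] A. Santos, The role of preparation protocols in the Mpemba effect under time-delayed Newton cooling, arXiv:2611.12328.

[6] M. I. García de Soria, P. Maynar, E. Trizac, Universal reference state in a driven homogeneous granular gas, Phys. Rev. E 85 (2012) 051301.

[7] N. V. Brilliantov, T. Pöschel, Granular gases – the early stage, in: Coherent Structures in Complex Systems, Springer, 2001, p. 408; arXiv:cond-mat/0203401.

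[8] T. P. C. van Noije, M. H. Ernst, Velocity distributions in homogeneous granular fluids: the free and the heated case, Granular Matter 1 (1998) 57.

[9] M. H. Ernst, E. Trizac, A. Barrat, The Boltzmann equation for driven systems of inelastic soft spheres, J. Stat. Phys. 124 (2006) 549.

[10] I. M. Gamba, V. Panferov, C. Villani, On the Boltzmann equation for diffusively excited granular media, Commun. Math. Phys. 246 (2004) 503. Numbering as in arXiv:math/0302348.

[11] A. V. Bobylev, I. M. Gamba, V. A. Panferov, Moment inequalities and high-energy tails for Boltzmann equations with inelastic interactions, J. Stat. Phys. 116 (2004) 1651. Numbering as in arXiv:math-ph/0306014.

[12] T. Pöschel, N. V. Brilliantov, A. Formella, Impact of high-energy tails on granular gas properties, Phys. Rev. E 74 (2006) 041302.

[13] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (2) (1959) 3.

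[14] J. E. Avron, I. W. Herbst, Spectral and scattering theory of Schrödinger operators related to the Stark effect, Commun. Math. Phys. 52 (1977) 239.
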